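\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\overset{\mathcal L}{\to}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Exact test for ergodic diffusions plus noise of unknown law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a parametric test for a diffusion observed with additive noise whose level is guaranteed in finite samples. The law of the noise is unknown and is only assumed symmetric. Under a composite null hypothesis the statistic is stochastically dominated by $\chi^2_r$, whatever the sampling step and with no moment or ergodicity condition. For dissipative elliptic diffusions the bound is attained in the limit as soon as the step tends to zero and the horizon to infinity, at any relative speed. We also find the local power and prove consistency. The method mixes the data with simulated paths so that the latent path and the simulated ones play symmetric roles.
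\end{abstract}

\section{Introduction}

Consider a latent $d$-dimensional diffusion
\[
\dd X_t=b(X_t,\beta)\dd t+a(X_t,\alpha)\dd w_t,\qquad X_0=x_0,
\]
driven by a Wiener process $w$. The coefficients are known up to $\theta=(\alpha,\beta)\in\Theta=\Theta_1\times\Theta_2$, where $\Theta_i\subset\R^{m_i}$ is compact and convex. The starting point is an unknown element of a known Borel set $\mathcal X$; a random starting point is handled by conditioning. The data are
\[
Y_{ih_n}=X_{ih_n}+\eps_i,\qquad i=1,\dots,n,
\]
and $T_n=nh_n$. For $r=r_1+r_2\ge1$ we test
\[
H_0\colon\ \alpha^{(1)}=\dots=\alpha^{(r_1)}=0,\quad \beta^{(1)}=\dots=\beta^{(r_2)}=0.
\]

Without noise, quasi-likelihood methods such as that of \citet{K97} lead to the $\chi^2$ tests of \citet{KU14}; see \citet{KaU20} for local alternatives. With noise, estimators based on local means were studied by \citet{Fa14,Fa16} and \citet{NU17}. The closest work to ours is \citet{NU18a}. Their Theorem~1 shows that a likelihood-ratio-type statistic converges to $\chi^2_r$ under $H_0$, and their Theorem~2 shows consistency. They assume i.i.d.\ symmetric noise with all moments, blocks of $h_n^{-1/\tau}$ observations with $1<\tau<2$, and $T_n\Delta_n\to0$, where $\Delta_n$ is the duration of a block. The last condition forces $nh_n^{3/2}\to0$. In their two data sets $T_n\Delta_n$ is about $0.2$ and $0.9$. The later estimation theory \citep{NU18b,NU18c,KNU18} is also asymptotic and also rests on local means. Moment conditions are a practical restriction too: see \citet{DS26} for data whose noise appears to have infinite variance.

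We replace the limit theorem by an inequality valid in finite samples, and show that the inequality is asymptotically sharp. Our statistic $\mathcal T_n$ has the following properties.
\begin{enumerate}
\item Under $H_0$, $P(\mathcal T_n\ge y)\le P(\chi^2_r\ge y)$ for all $y$. The noise need not have moments or be identically distributed, and $X$ need not be ergodic (Theorem~\ref{exact}).
\item For every i.i.d.\ symmetric noise, $\mathcal T_n$ converges to $\chi^2_r$ under $H_0$ and to a noncentral $\chi^2_r$ under local alternatives. The only sampling conditions are $h_n\to0$ and $T_n\to\infty$ (Theorem~\ref{limit}).
\item The test detects departures of larger order than $(nh_n^{1/2})^{-1/2}$ in $\alpha$ or $T_n^{-1/2}$ in $\beta$ (Theorem~\ref{power}). The first rate corresponds to the excluded value $\tau=2$.
\end{enumerate}
For the last two statements we assume a bounded diffusion coefficient, Lipschitz coefficients, a dissipative drift and a compact $\mathcal X$. These conditions on $X$ are stronger than those of \citet{NU18a}.

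We know of no earlier test for this model with a finite-sample guarantee when the noise law is unknown. Two classical routes to such a guarantee do not apply directly. Monte Carlo tests \citep{Dw57,Du06} require the whole model, noise included, to be simulated. Sign-change tests \citep{LR05,CCW15} require the errors to be computable under the hypothesis, which is impossible when $X$ is latent.

Our main idea combines the two. Simulate a path $X'$, and form $Y+X'$ at even times and $Y-X'$ at odd times. These are noisy records of $X+X'$ and $X-X'$. Exchanging $X$ and $X'$ only reverses the sign of the second signal, and symmetric noise cannot reveal this. Reconstructions of $X$ and $X'$ from the two records are therefore exchangeable when the paths have the same law. We extend this to many paths by Hadamard codes, as in weighing designs \citep{Ho44}.

The other ingredients are borrowed. Local M-estimators in place of local means come from \citet{MZ16}, and the lag-one correction for noise from \citet{Zh96}. Centring by simulation is the idea of indirect inference \citep{GMR93}. We project the score as in \citet{Ne59}, maximise the $p$-value over nuisance parameters as in \citet{Du06}, and localise that maximum in the spirit of \citet{BB94}.

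Section 2 lists the assumptions. Section 3 builds the test and states the theorems. Section 4 gives examples and shows that symmetry cannot be weakened to zero mean. Section 5 concludes, and Section 6 contains the proofs.

\section{Notation and assumption}

We often omit the index $n$, and use the following notation.
\begin{enumerate}
\item $A^{\otimes2}=AA^T$, $A[B]=\tr(AB^T)$ and $c=a^{\otimes2}$. The $L^q$ norm is $\|\cdot\|_q$. Constants $C,C_q$ may change from line to line.
\item $\Pi$ is the $r\times(m_1+m_2)$ matrix selecting the tested coordinates, and $\Theta_0=\{\theta\in\Theta:\Pi\theta=0\}$ is assumed nonempty. We put $Q_r(y)=P(\chi_r^2\ge y)$.
\item $P^\theta_t$ is the semigroup of $X$, $\E^\theta_x$ is expectation for the process started at $x$, and $\nu_\theta$ is the invariant law when it exists.
\item $A_i=\frac12c^{-1}(\partial_{\alpha^{(i)}}c)c^{-1}$, $\ \mathsf j_1=[2\,\tr(A_icA_{i'}c)]_{i,i'}$ and $\mathsf j_2=(\partial_\beta b)^Tc^{-1}\partial_\beta b$.
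\item For $\theta'=(\alpha',\beta')$, with the state variable suppressed,
\[
\mathbb D(\theta,\theta')=\frac12\nu_{\theta'}\Big(c(\alpha)^{-1}\big[c(\alpha')+(b(\beta)-b(\beta'))^{\otimes2}\big]-d+\log\frac{\det c(\alpha)}{\det c(\alpha')}\Big).
\]
\end{enumerate}
So that the statistics below are defined, we always take $a$ and $b$ continuous and differentiable in $\theta$, and $c$ invertible. The finite-sample theorem needs one further assumption.
\begin{enumerate}
\item[(S)] The equation has a non-explosive solution, unique in law, and this law is measurable in $(\theta,x_0)$. The vector $(\eps_1,\dots,\eps_n)$ is independent of $X$ and has the same law as $(\pm\eps_1,\dots,\pm\eps_n)$ for every choice of signs.
\end{enumerate}
Thus the magnitudes of the errors may be dependent and non-stationary. In the limit theorems the true parameter is a sequence $\theta_n\to\theta^\star\in\mathrm{Int}(\Theta)$, possibly constant, and we assume the following.
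\begin{enumerate}
\item[(A1)] $a$ and $b$ are $C^4$ in $(x,\theta)$, with derivatives of polynomial growth in $x$ uniformly in $\theta$. The functions $a,\partial_xa,\partial_xb$ are bounded, and $\inf\det c>0$.
\item[(A2)] $x^Tb(x,\beta)\le C-|x|^2/C$ for all $x,\beta$, and $\mathcal X$ is compact.
\item[(A3)] $\mathbb D(\theta,\theta^\star)\ge|\theta-\theta^\star|^2/C$ for all $\theta\in\Theta$.
\item[(A4)] The $\eps_i$ are i.i.d.\ and independent of $w$. Their law does not depend on $n$, and $\eps_1$ and $-\eps_1$ have the same law.
\item[(AT)] $h_n\to0$ and $T_n\to\infty$. The tuning integers of Section 3 satisfy $p_n^2h_n\to1$, $M_n\to\infty$ and $\log M_n=o(\log\min\{T_n,h_n^{-1}\})$.
\end{enumerate}

\begin{remark}
Under (A1), (A3) is equivalent to the identifiability condition (A6) of \citet{NU18a}. Their noise satisfies (A4). Tuning integers as in (AT) exist for every sampling scheme with $h_n\to0$ and $T_n\to\infty$.
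\end{remark}

\section{Theorems and composition of parametric tests}

\subsection{Mixing the data with simulated paths}

Let $M=2^\kappa\ge2$, and let $p$ be a multiple of $M$ with $n\ge12p$. Put
\[
\Delta=ph,\qquad t_j=j\Delta,\qquad K=\lfloor n/(4p)\rfloor-2,\qquad \bar T=4K\Delta .
\]
Let $G=\{0,1\}^\kappa$ with addition modulo $2$, and $\chi_l(g)=(-1)^{l\cdot g}$ for $l,g\in G$. Let $l(i)\in G$ be the binary expansion of $i\bmod M$. The $j$-th block $\mathcal B_j=\{jp+1,\dots,(j+1)p\}$ splits into the $M$ classes $\mathcal B_{j,l}=\{i\in\mathcal B_j:l(i)=l\}$.

For real numbers $y_i$, let $\mu(y)$ be the unique root $z$ of $\sum_i\tanh(y_i-z)=0$. For vectors, $\mu$ acts on each coordinate. It is odd and commutes with translations.

Fix $\vartheta=(\theta,x)\in\Theta_0\times\mathcal X$. Independently of each other and of $(X,\eps)$, draw solutions $X^g$, $g\in G\setminus\{0\}$, with parameter $\theta$ and starting point $x$, and uniform signs $s^g_j$, $g\in G$, $j\ge0$. Define
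\begin{align}
W_i&=s_j^0Y_{ih}+\sum_{g\ne0}s^g_j\chi_{l(i)}(g)X^g_{ih},\qquad i\in\mathcal B_j,\label{W}\\
Z^g_j&=\mathrm{clip}\Big(\frac{s^g_j}{M}\sum_{l\in G}\chi_l(g)\,\mu(W_i:i\in\mathcal B_{j,l})\Big),\qquad g\in G,\label{Z}
\end{align}
where clip projects each coordinate onto $[-1/h,1/h]$. The sequence $Z^g=(Z^g_j)_j$ is a reconstruction of $X^g$, where $X^0:=X$.

\begin{proposition}\label{inv}
Assume (S), and let $\vartheta$ be the true value. For every $g'\in G$, the families $(Z^{g+g'})_{g\in G}$ and $(Z^g)_{g\in G}$ have the same law.
\end{proposition}

\subsection{Rao-type test with exact level}

For a sequence $Z$ and $1\le k\le K$, let $\Xi_k$ be the symmetric part of
\[
\Delta^{-1}(Z_{4k+3}-Z_{4k})(Z_{4k+2}-Z_{4k+1})^T .
\]
The two factors use different blocks, so the noise variance does not enter the leading term of the mean. Our quasi-likelihoods are
\begin{align*}
\mathbb L_1(\alpha)&=-\frac12\sum_{k=1}^K\big\{c(Z_{4k-1},\alpha)^{-1}[\Xi_k]+\log\det c(Z_{4k-1},\alpha)\big\},\\
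\mathbb L_2(\beta|\alpha)&=-\frac1{2\Delta}\sum_{j=4}^{4K+3}c(Z_{j-1},\alpha)^{-1}\big[(Z_{j+1}-Z_j-\Delta b(Z_{j-1},\beta))^{\otimes2}\big].
\end{align*}
At the value $\theta$ used in the simulation, compute the score (a column vector) and the normalised quasi-likelihood ratio:
\begin{align*}
S&=\big(K^{-1/2}\partial_\alpha\mathbb L_1(\alpha),\ \bar T^{-1/2}\partial_\beta\mathbb L_2(\beta|\alpha)\big),\\
\mathcal L&=K^{-1}\sup_{\alpha'\in\Theta_1}\{\mathbb L_1(\alpha')-\mathbb L_1(\alpha)\}+\bar T^{-1}\sup_{\beta'\in\Theta_2}\{\mathbb L_2(\beta'|\alpha)-\mathbb L_2(\beta|\alpha)\}.
\end{align*}
Let $\hat J_i=K^{-1}\sum_k\mathsf j_i(Z_{4k-1},\theta)$ for $i=1,2$, and
\[
\hat I_1=\frac1K\sum_k\Big(\big(A_i(Z_{4k-1},\alpha)[\Xi_k-c(Z_{4k-1},\alpha)]\big)_{i\le m_1}\Big)^{\otimes2}.
\]
Put $\hat J=\mathrm{diag}(\hat J_1,\hat J_2)$ and $\hat I=\mathrm{diag}(\hat I_1,\hat J_2)$. For positive definite $I,J$ let
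\[
H(I,J)=(\Pi J^{-1}IJ^{-1}\Pi^T)^{-1/2}\,\Pi J^{-1},
\]
and let $H(I,J)=0$ otherwise. A superscript $g$ means that $Z=Z^g$. Set
\[
D^g=S^g-\frac1M\sum_{g'\in G}S^{g'},\qquad
\mathcal Q^g=\begin{cases}|H(\hat I^g,\hat J^g)D^g|^2+|D^g|^2/M,&\mathcal L^g\le M^{-2},\\ \infty,&\mathcal L^g>M^{-2}.\end{cases}
\]
Centring removes the discretisation bias, which is the same for all copies when $\vartheta$ is true. The term $|D^g|^2/M$ and the condition on $\mathcal L^g$ exclude wrong values of the nuisance parameters.

With an independent uniform variable $U$ on $[0,1]$, define
\[
\pi_\vartheta=\frac{\#\{g:\mathcal Q^g>\mathcal Q^0\}+U\,\#\{g:\mathcal Q^g=\mathcal Q^0\}}{M},\qquad
\phi_n(\gamma)=\inf_{\vartheta\in\Theta_0\times\mathcal X}P(\pi_\vartheta\le\gamma\mid Y).
\]
The conditional probability is taken over the simulation only, so $\phi_n$ is a function of the data. It is universally measurable, being an infimum of a jointly Borel function. As an infimum of distribution functions on $[0,1]$, it is itself a distribution function. Draw $\hat\pi_n$ from $\phi_n$ and put
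\[
\mathcal T_n=Q_r^{-1}(\hat\pi_n).
\]

\begin{theorem}\label{exact}
Assume (S) and $H_0$. For all $n,h,M,p$ as above and all $y\ge0$,
\[
P(\mathcal T_n\ge y)\le P(\chi^2_r\ge y).
\]
If $\Theta_0\times\mathcal X$ is a single point, then $\mathcal T_n$ has exactly the law $\chi^2_r$.
\end{theorem}

\begin{remark}
Randomisation can be avoided. For $0<\rho<1$, the test that rejects when $\phi_n(\rho\gamma)\ge\rho$ has level at most $\gamma$, by Markov's inequality.
\end{remark}

\subsection{Limit law and consistency}

Theorem~\ref{exact} would be of little use if the test were very conservative. To describe its limit, put
\[
\Lambda^{(i,i')}=\frac{\E[\tanh\eps_1^{(i)}\tanh\eps_1^{(i')}]}{\E[\tanh'\eps_1^{(i)}]\,\E[\tanh'\eps_1^{(i')}]},
\]
which is finite for every noise law. With all functions evaluated at $\theta^\star$, let $J_i=\nu_{\theta^\star}(\mathsf j_i)$ and
\[
I_1^{(i,i')}=\nu_{\theta^\star}\Big(\tr\big\{A_i(\tfrac23c+2\Lambda)A_{i'}(\tfrac83c+2\Lambda)+A_icA_{i'}c\big\}\Big).
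\]
Put $J=\mathrm{diag}(J_1,J_2)$, $I=\mathrm{diag}(I_1,J_2)$ and $\Sigma=\Pi J^{-1}IJ^{-1}\Pi^T$. These are positive definite by (A3), because $J$ is the Hessian of $\mathbb D(\cdot,\theta^\star)$ at $\theta^\star$ and $I_1\ge J_1/2$. The departure from $H_0$ is measured by
\[
v_n=\Pi\big(\sqrt{K}\,\alpha_n,\ \sqrt{\bar T}\,\beta_n\big),\qquad\text{where}\quad K\sim nh_n^{1/2}/4,\quad \bar T\sim T_n .
\]

\begin{theorem}\label{limit}
Assume (A1)--(A4) and (AT). If $v_n\to v\in\R^r$, then $\mathcal T_n$ converges in law to the $\chi^2_r$ distribution with noncentrality $v^T\Sigma^{-1}v$. In particular, under $H_0$,
\[
\mathcal T_n\cl\chi^2_r .
\]
\end{theorem}

\begin{theorem}\label{power}
Assume (A1)--(A4) and (AT). If $|v_n|\to\infty$, as is the case under a fixed alternative, then $P(\mathcal T_n\le y)\to0$ for every $y$.
\end{theorem}

\begin{remark}
The drift block of $J^{-1}IJ^{-1}$ is $J_2^{-1}$, the inverse Fisher information for continuous observation without noise. Hence the drift contributes the same noncentrality as in that ideal experiment. The rate for $\alpha$ is the long-horizon counterpart of the rate $n^{1/4}$ of \citet{GJ01}. We do not claim that its constant is optimal.
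\end{remark}

\section{Examples}

\subsection{State-dependent diffusion coefficient}

The scalar model simulated by \citet{NU18a} is
\[
\dd X_t=(\beta^{(1)}X_t+\beta^{(2)})\dd t+\Big(\alpha^{(1)}+\frac{\alpha^{(2)}X_t^2}{1+X_t^2}\Big)\dd w_t .
\]
Suppose that $\mathcal X$ is compact and that $\beta^{(1)}<0$, $\alpha^{(1)}>0$ and $\alpha^{(1)}+\alpha^{(2)}>0$ on $\Theta$. Then (A1) and (A2) hold. So does (A3), since the invariant law has full support and each coefficient is a linear combination of linearly independent functions.

After relabelling coordinates, our theorems cover the hypotheses $\alpha^{(2)}=0$ and $\beta^{(2)}=0$, for instance with Gaussian, Cauchy or symmetric discrete noise. If $h_n=n^{-\rho}$, they apply for all $0<\rho<1$, whereas $T_n\Delta_n\to0$ requires $\rho>2/3$.

\subsection{Centricity test and the role of symmetry}

The argument of \citet{BS56} shows that no analogue of our results holds for noise that is merely centred.

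\begin{proposition}\label{bs}
Consider $\dd X_t=(\beta^{(1)}X_t+\beta^{(2)})\dd t+\alpha\,\dd w_t$ with $\beta^{(1)}<0$, and fix $n$ and $h$. Suppose that a test of $\beta^{(2)}=0$ has level $\gamma$ for all $x_0\in\mathcal X$ and all i.i.d.\ noises with mean zero and finite moments of every order. Then, for every such noise, its power is at most $\gamma$ whenever $(\alpha,\beta^{(1)},0)\in\Theta$ and $x_0+\beta^{(2)}/\beta^{(1)}\in\mathcal X$.
\end{proposition}

\section{Conclusion}

Symmetry of the noise, already assumed in the asymptotic theory, is enough to test parametric hypotheses on a latent diffusion at a guaranteed level. The resulting test keeps the $\chi^2_r$ limit without moment conditions and without a relation between $n$ and $h_n$ beyond $h_n\to0$ and $nh_n\to\infty$. Its cost is computational, since paths are simulated over the whole null set. We have not studied its numerical performance.

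\section{Proof}

\subsection{Finite-sample results}

\begin{proof}[Proof of Proposition~\ref{inv}]
Put $\tilde\eps_i=s^0_j\eps_i$ for $i\in\mathcal B_j$. By (S), $\tilde\eps$ has the law of $\eps$ and is independent of all paths and signs. We have
\[
W_i=\sum_{g\in G}s^g_j\chi_{l(i)}(g)X^g_{ih}+\tilde\eps_i ,
\]
and the pairs $(X^g,s^g)$, $g\in G$, are i.i.d. Hence the substitution
\[
(X^g,s^g)\mapsto(X^{g+g'},s^{g+g'}),\qquad\tilde\eps_i\mapsto\chi_{l(i)}(g')\tilde\eps_i
\]
preserves the joint law. Since $\chi_l(g+g')=\chi_l(g)\chi_l(g')$, it multiplies $W_i$ by $\chi_{l(i)}(g')$. Since $\mu$ is odd, it multiplies $\mu(W_i:i\in\mathcal B_{j,l})$ by $\chi_l(g')$. By \eqref{Z} it turns $Z^g_j$ into $Z^{g+g'}_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
Let $\vartheta$ be the true value. Define $\pi^g$ like $\pi_\vartheta$, with $\mathcal Q^g$ in place of $\mathcal Q^0$. Translating the index of $(Z^g)$ translates that of $(\mathcal Q^g)$, so all $\pi^g$ have the same law. For fixed values of $(\mathcal Q^g)$ and a uniformly chosen $g$, the variable $\pi^g$ is uniform on $[0,1]$. Therefore $\pi_\vartheta$ is uniform, and
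\[
P(\hat\pi_n\le\gamma)=\E\phi_n(\gamma)\le P(\pi_\vartheta\le\gamma)=\gamma,
\]
with equality if the infimum is over one point. Take $\gamma=Q_r(y)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{bs}]
Let $z=-\beta^{(2)}/\beta^{(1)}$. The process $X-z$ satisfies the null hypothesis. Let $\zeta_i$ be independent Bernoulli variables with mean $\rho$. The noise $\eps_i'=\eps_i+z-z\zeta_i/\rho$ is admissible, and $X_{ih}-z+\eps_i'=Y_{ih}$ for all $i$ with probability at least $1-n\rho$. So the power is at most $\gamma+n\rho$. Let $\rho\to0$.
\end{proof}

\subsection{Preliminary estimates}

From now on (A1)--(A4) and (AT) hold, and $n$ is large. Put $\delta=\sqrt\Delta$. Then $\delta\sim h^{1/4}$, $p\delta^2\to1$ and $2\delta\sqrt K=\sqrt{\bar T}$. Any power of $M$ times any positive power of $\delta$ or $1/\bar T$ tends to zero.

\begin{lemma}\label{diff}
The following bounds hold uniformly in the parameters.
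\begin{enumerate}
\item[(i)] $\sup_t\E^\theta_x|X_t|^q\le C_q(1+|x|)^q$ and $\|P^\theta_t(x,\cdot)-\nu_\theta\|_{TV}\le C(1+|x|)^2e^{-t/C}$.
\item[(ii)] For $0<t\le1$ we have $\|P^\theta_t(x,\cdot)-P^\theta_t(x',\cdot)\|_{TV}\le C|x-x'|/\sqrt t$. For any function $\Phi$ of $(X_t,X_{2t},\dots,X_{Nt})$,
\[
|\E^\theta_x\Phi-\E^{\theta'}_x\Phi|\le C(1+|x|)^C\sqrt N\big(|\alpha-\alpha'|+\sqrt t\,|\beta-\beta'|\big)\sup_{\theta''}(\E^{\theta''}_x\Phi^2)^{1/2}.
\]
\item[(iii)] If $|f|\le(1+|\cdot|)^q$ and $x,x'\in\mathcal X$, then $|P^\theta_tf(x)-P^{\theta'}_tf(x')|\le C_q(|\theta-\theta'|+e^{-t/C})$. In particular $\nu_\theta(f)$ is Lipschitz in $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The statements concern laws, so we may replace $a$ by $c^{1/2}$. We use the following facts from \citet{Go02}, whose regularity conditions are implied by (A1). The transition density $p^\theta_t(x,y)$ is positive and $C^1$ in $\theta$, and $p^\theta_1$ is bounded below on compact sets uniformly in $\theta$.

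(i) It\^o's formula and (A2) give $P^\theta_tV\le e^{-t/C_q}V+C_q$ for $V=(1+|x|^2)^q$. Harris' theorem \citep{HM11} states that such a drift inequality, with a minorisation on sublevel sets of $V$, gives geometric convergence in $V$-weighted total variation. Its constants depend only on those in the two hypotheses. Apply it with $q=1$.

(ii) The first bound follows from the Bismut--Elworthy--Li formula \citep{EL94}. For the second, let $\nabla X$ be the derivative of the flow, and let $V=(\nabla X_t)^{-1}\partial X_t$, where $\partial$ is the derivative in one coordinate of $\theta$. The Malliavin derivative of $X_t$ is $\mathrm D_sX_t=\nabla X_t(\nabla X_s)^{-1}a(X_s)$. By integration by parts, $\partial\log p_t^\theta(x,X_t)$ is the conditional expectation given $X_t$ of the Skorohod integral
\[
\frac1t\Big\{V^T\!\int_0^t(a(X_s)^{-1}\nabla X_s)^T\dd w_s-\int_0^t\tr\big(a(X_s)^{-1}\nabla X_s\,\mathrm D_sV\big)\dd s\Big\}.
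\]
Apply the Burkholder and Gronwall inequalities to the linear equations for these derivatives. Up to a polynomial in $|x|$, $\|V\|_q$ and $\|\mathrm D_sV\|_q$ are bounded by $\sqrt t$ and $1$ for a coordinate of $\alpha$, and both by $t$ for a coordinate of $\beta$. So the one-step score is centred, with $L^2$ norm at most $C(1+|x|)^C$ and $C\sqrt t(1+|x|)^C$ respectively. The $N$-step score is a sum of $N$ such martingale differences. Use (i), integrate along the segment from $\theta$ to $\theta'$, and apply the Cauchy--Schwarz inequality.

(iii) By (i) and the Cauchy--Schwarz inequality, $|P^{\theta'}_sf(y)-\nu_{\theta'}(f)|\le C_q(1+|y|)^{C_q}e^{-s/C}$. This handles the change of starting point. For the change of parameter put $N=\lceil t\rceil$ and $s=t/N$, and write
\[
(P^\theta_t-P^{\theta'}_t)f=\sum_{i=0}^{N-1}P^\theta_{is}(P^\theta_s-P^{\theta'}_s)\big(P^{\theta'}_{(N-1-i)s}f-\nu_{\theta'}(f)\big).
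\]
By (i) and (ii), the terms are bounded at $x$ by $C_q|\theta-\theta'|e^{-(N-1-i)/C}$.
\end{proof}

In the next three lemmas the latent path $X^0$ has an arbitrary parameter $\theta^0\in\Theta$ and starting point $x^0\in\mathcal X$. We put $\theta^g=\theta$ for $g\neq0$, and $w^g$ drives $X^g$. All bounds are uniform in $(\vartheta,\theta^0,x^0,g)$.

Let $\mathcal F_t$ be generated by the Wiener processes up to time $t$ and by the noise and signs of the blocks completed by then. Put
\[
\mathcal H_k=\mathcal F_{t_{4k-1}},\qquad x_k^g=X^g_{t_{4k-1}},\qquad\mathbf x_k=(x^g_k)_{g\in G}.
\]
The $k$-th \emph{window} consists of blocks $4k-1,\dots,4k+4$. A variable $e_k$ is \emph{local} if it is a function, the same for all $k$, of $\mathbf x_k$ and of the Wiener increments, noise and signs in that window. We write $e_k=O_*(\rho)$ if
\[
\E[|e_k|^q\mid\mathcal H_k]^{1/q}\le C_q\,\rho\,(M+|\mathbf x_k|)^{C_q}\qquad\text{for every }q\ge2 .
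\]
Orders multiply, by H\"older's inequality. The symbol $\E'$ denotes expectation over noise and signs with all paths fixed. Averages over the observation times of block $j$ are written $\bar X^g_j$ and $\bar w^g_j$.

\begin{lemma}\label{sums}
If $e_k$ is local, $e_k=O_*(\rho)$ and $\E[e_k|\mathcal H_k]=O_*(\rho')$, then
\[
\Big\|\sum_{k=1}^K(e_k-\E e_k)\Big\|_q\le C_qM^{C_q}\sqrt K\,(\rho+\rho'/\delta).
\]
\end{lemma}

\begin{proof}
Write $\E[e_k|\mathcal H_k]=f(\mathbf x_k)$. The variables $e_k-f(\mathbf x_k)$ are martingale differences along even $k$ and along odd $k$. Burkholder's inequality gives the term in $\rho$.

Total variation is subadditive over products. Hence Lemma~\ref{diff}(i) and the Cauchy--Schwarz inequality show that, for $t_{4k-1}\ge s$, $\E[f(\mathbf x_k)|\mathcal F_s]$ is within $C_qM^{C_q}\rho'e^{-(t_{4k-1}-s)/C}$ in $L^q$ of the stationary mean of $f$. The Doob martingale of $\sum_kf(\mathbf x_k)$ at integer times therefore has increments of norm at most $C_qM^{C_q}\rho'/\Delta$. There are $O(\bar T)$ increments, and $\sqrt{\bar T}/\Delta=2\sqrt K/\delta$. Apply Burkholder's inequality again.
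\end{proof}

\begin{lemma}\label{recon}
Let $\mu_{j,l}=\mu(\eps_i:i\in\mathcal B_{j,l})$ and
\[
\eta^g_j=\frac{s^g_js^0_j}{\delta M}\sum_l\chi_l(g)\,\mu_{j,l}\mathbf 1\{|\mu_{j,l}|\le1\}.
\]
Then $\eta_j^g$ is symmetric, $\|\eta^g_j\|_q\le C_q$, and its covariance does not depend on $(g,j)$ and tends to $\Lambda$. For $j$ in the $k$-th window,
\begin{equation}\label{Zexp}
Z^g_j=\bar X^g_j+\delta\eta^g_j+O_*(\delta^2),\qquad\E'Z^g_j=\bar X^g_j+O_*(\delta^3).
\end{equation}
\end{lemma}

\begin{proof}
Put $\bar p=p/M$, and let $e$ consist of one coordinate of $\bar p$ noise variables. Symmetry gives $\E\tanh(e_1-t)\le-t/C$ for $0\le t\le1$. By Hoeffding's inequality,
\begin{equation}\label{hoef}
P(|\mu(e)|>t)\le2\exp(-\bar pt^2/C),\qquad0\le t\le1 .
\end{equation}
Linearising the equation for $\mu$ gives $\sqrt{\bar p}\,\mu_{j,l}\cl N(0,\Lambda)$. By \eqref{hoef} the truncated variables converge with all moments. They are independent and symmetric over $l$, and $\delta^2M\bar p\to1$. This proves the claims on $\eta^g_j$.

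Since $|\tanh''|+|\tanh'''|\le6\tanh'$, implicit differentiation gives $|\partial^i\mu(y)[v,\dots,v]|\le C|v|_\infty^i$ for $1\le i\le3$. With $\bar v$ the mean of the $v_i$,
\[
\partial\mu(e)[v]-\bar v=\frac{\bar p^{-1}\sum_i\tanh'(e_i-\mu(e))(v_i-\bar v)}{\bar p^{-1}\sum_i\tanh'(e_i-\mu(e))}.
\]
The left side is at most $2|v|_\infty$ in modulus. The denominator exceeds $1/C$ outside an event of probability $Ce^{-\bar p/C}$. Replacing $\mu(e)$ by $0$ in the numerator costs at most $C|v|_\infty(|\mu(e)|\wedge1)$, and leaves a sum of independent terms with total mean zero. So for fixed $v$ the left side has $L^q$ norm at most $C_q|v|_\infty\bar p^{-1/2}$. Its mean is zero, because the $e_i$ are exchangeable. Also $\E\,\partial^2\mu(e)=0$, because $\mu$ is odd. Thus $R=\mu(e+v)-\mu(e)-\bar v$ satisfies
\begin{equation}\label{R}
\|R\|_q\le C_q(|v|_\infty\bar p^{-1/2}+|v|_\infty^2),\qquad|\E R|\le C|v|^3_\infty .
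\end{equation}

Given the paths and signs, apply \eqref{R} on $\mathcal B_{j,l}$ with $e_i=s^0_j\eps_i$ and
$v_i=\sum_{g'}s^{g'}_j\chi_l(g')(X^{g'}_{ih}-X^{g'}_{t_j})$. Here $|v|_\infty=O_*(\delta)$ and $\bar p^{-1/2}\le C\sqrt M\delta$. The argument of clip in \eqref{Z} becomes
\[
\bar X^g_j+\sum_{g'\ne g}\frac{s^g_js^{g'}_j}{p}\sum_{i\in\mathcal B_j}\chi_{l(i)}(g+g')X^{g'}_{ih}+\frac{s^g_js^0_j}M\sum_l\chi_l(g)\mu_{j,l}+R',
\]
with $R'=O_*(\delta^2)$ and $\E'R'=O_*(\delta^3)$. In the second term the character sums to zero over any $M$ consecutive indices. That term is therefore $O_*(\sqrt h)=O_*(\delta^2)$, and its mean over the signs is zero.

Let $\check Z$ be the last display with its third term replaced by $\delta\eta^g_j$. Then $\check Z$ satisfies \eqref{Zexp}. The event $E$ that some $|\mu_{j,l}|>1$ has probability at most $CMe^{-\bar p/C}$, and
\[
|Z^g_j-\check Z|\le(\sqrt d/h+|\check Z|)\mathbf 1_E+h|\check Z|^2=O_*(\delta^4).\qedhere
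\]
\end{proof}

We now fix $g$ and drop it from $Z,X,w,\eta,x_k$. Let $A$ be a symmetric matrix function and $F$ a row vector function on $\R^d$, both $C^2$ with derivatives of polynomial growth. Define
\begin{align*}
\psi_{1,k}&=A(Z_{4k-1})[\Xi_k-c(Z_{4k-1},\alpha)],&f_1&=A[c(\cdot,\alpha^g)-c(\cdot,\alpha)],\\
\psi_{2,k}&=\frac1{2\delta}\sum_{j=4k}^{4k+3}F(Z_{j-1})\big(Z_{j+1}-Z_j-\Delta b(Z_{j-1},\beta)\big),&f_2&=F\,(b(\cdot,\beta^g)-b(\cdot,\beta)).
\end{align*}
Put $a_k=a(x_k,\alpha^g)$. Let $\Xi_k^\circ$ be $\Xi_k$ computed from $a_k\bar w_j+\delta\eta_j$ in place of $Z_j$, and set
\begin{gather*}
\xi_{1,k}=A(x_k)[\Xi^\circ_k-a_k^{\otimes2}],\qquad\xi_{2,k}=(2\delta)^{-1}F(x_k)a_k(w_{t_{4k+4}}-w_{t_{4k}}),\\
\lambda_k=(2\delta)^{-1}F(x_k)\{a_k(\bar w_{4k}-w_{t_{4k}})+\delta\eta_{4k}\}.
\end{gather*}

\begin{lemma}\label{dec}
The variables $\xi_{1,k},\xi_{2,k},\lambda_k$ are centred given $\mathcal F_{t_{4k}}$. Define local variables $r_{i,k}$ by
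\[
\psi_{1,k}=\xi_{1,k}+f_1(x_k)+r_{1,k},\qquad\psi_{2,k}=\xi_{2,k}+2\delta f_2(x_k)+\lambda_{k+1}-\lambda_k+r_{2,k}.
\]
Then $r_{i,k}=O_*(\delta)$ and $\E[r_{i,k}|\mathcal H_k]=O_*(\delta^2)$. Moreover $B_i(\theta^0,x^0)=K^{-1/2}\sum_k\E r_{i,k}$ satisfies
\begin{equation}\label{lip}
|B_i(\theta^0,x^0)-B_i(\theta,x)|\le CM^C\delta\big(1+\sqrt K|\alpha^0-\alpha|+\sqrt{\bar T}|\beta^0-\beta|\big).
\end{equation}
\end{lemma}

The bias $B_i$ itself may diverge. Only the difference in \eqref{lip} will matter.

\begin{proof}
We have $\bar X_{j'}-\bar X_j=\int\varphi_{j,j'}\dd X$, where
$\varphi_{j,j'}=p^{-1}\sum_{i=1}^p\mathbf 1_{(t_j+ih,\,t_{j'}+ih]}$. The function $\varphi=\varphi_{4k+1,4k+2}$ has integral $\Delta$, and $\varphi_{4k,4k+3}=1$ wherever $\varphi\ne0$. The $\eta_j$ are independent and centred, so $\Xi^\circ_k$ has conditional mean $a_k^{\otimes2}$. The centring claims follow. By \eqref{Zexp},
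\[
Z_j=x_k+a_k(\bar w_j-w_{t_{4k-1}})+\delta\eta_j+O_*(\delta^2)
\]
on the window, and substitution gives $r_{i,k}=O_*(\delta)$.

\emph{Effect of the noise and the other paths.} Let $\bar\psi_{i,k}$ be $\psi_{i,k}$ computed from $\bar X_j$ in place of $Z_j$. Given the paths, the $Z_j$ are independent, and every product in $\Xi_k$ involves two different blocks. By \eqref{Zexp}, $\E'f(Z_j)=f(\bar X_j)+O_*(\delta^2)$ for $C^2$ functions $f$ with derivatives of polynomial growth, and the error is $O_*(\delta^3)$ for linear $f$. Hence
\[
\Phi_{i,k}:=\E'\psi_{i,k}-\bar\psi_{i,k}=O_*(\delta^2).
\]
This is a function of the paths at the $6p$ observation times of the window, and the function does not involve $\theta^0$. Integrate out the paths other than $X^0$ and apply Lemma~\ref{diff}(ii) with $t=h$ and $N=6p$. For fixed $\mathbf x_k$, replacing $\theta^0$ by $\theta$ changes $\E[\Phi_{i,k}|\mathcal H_k]$ by at most
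\begin{equation}\label{change}
C(M+|\mathbf x_k|)^C\delta^2\big(\delta^{-1}|\alpha^0-\alpha|+|\beta^0-\beta|\big).
\end{equation}

\emph{The noise-free part.} Write $O'_*(\rho)$ for a variable that is $O_*(\rho)$ together with its derivative in $\theta^g$, taken with $x_k$, $w$ and $\theta$ fixed. On the window, the equations for $X$ and $\partial_{\theta^g}X$ give
\[
X_t-x_k=O_*'(\delta),\qquad\E[X_t-x_k|\mathcal H_k]=O'_*(\delta^2).
\]
Let $f$ and $\partial_{\theta^g}f$ be $C^2$ in the state variables, with derivatives of polynomial growth. Taylor's formula then yields
\begin{equation}\label{tay}
\E[f(\bar X_j,X_t,\theta^g)|\mathcal H_k]=f(x_k,x_k,\theta^g)+O'_*(\delta^2).
\end{equation}
Also $\int\varphi_{j,j'}\dd X=\int\varphi_{j,j'}a\,\dd w+(j'-j)\Delta b(x_k,\beta^g)+O'_*(\delta^3)$. Condition on $\mathcal F_{t_{4k}}$ and use It\^o's isometry to obtain
\[
\E[\bar\psi_{1,k}|\mathcal H_k]=\frac1\Delta\int\varphi(t)\,\E\big[A(\bar X_{4k-1})[c(X_t,\alpha^g)-c(\bar X_{4k-1},\alpha)]\,\big|\,\mathcal H_k\big]\dd t+O_*'(\delta^2).
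\]
By \eqref{tay} this is $f_1(x_k)+O'_*(\delta^2)$. In $\bar\psi_{2,k}$ the stochastic integrals have conditional mean zero, so \eqref{tay} gives $\E[\bar\psi_{2,k}|\mathcal H_k]=2\delta f_2(x_k)+O'_*(\delta^3)$.

\emph{Summation.} We have shown that $\E[r_{i,k}|\mathcal H_k]$ is a function of $\mathbf x_k$ of order $O_*(\delta^2)$, whose dependence on $\theta^0$ is bounded by \eqref{change}. The law of $x_k^0$ also depends on $(\theta^0,x^0)$. By Lemma~\ref{diff}(iii), this changes $\E r_{i,k}$ by at most $CM^C\delta^2(|\theta^0-\theta|+e^{-t_{4k-1}/C})$. Sum over $k$, using $\delta^2\sum_ke^{-t_{4k-1}/C}\le C$ and $2\delta\sqrt K=\sqrt{\bar T}$, to get \eqref{lip}.
\end{proof}

\subsection{Expansion uniformly over the null set}

Now take $(\theta^0,x^0)=(\theta_n,x_0)$, and let $\mathcal Y=\sigma(w^0,\eps)$. In the definition of $\phi_n$ we may condition on $\mathcal Y$ instead of $Y$.

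Events $E_\vartheta$ hold \emph{with high probability} (w.h.p.) if $\sup_\vartheta P(E_\vartheta^c|\mathcal Y)\to0$ in outer probability. A family of variables is $o_u(1)$ if, for each $\rho>0$, its modulus is at most $\rho$ w.h.p. Put
\[
u=\big(\sqrt K(\alpha_n-\alpha),\ \sqrt{\bar T}(\beta_n-\beta)\big),
\]
so that $\Pi u=v_n$ for every $\theta\in\Theta_0$.

\begin{lemma}\label{unif}
There are a constant $C_1$, deterministic matrices $I_n\to I$ and $J_n\to J$, deterministic vectors $B_\vartheta$, and random vectors $N^g$ with the following properties. Call $\vartheta$ \emph{near} if $|\theta-\theta_n|\le C_1/M$.
\begin{enumerate}
\item[(a)] W.h.p., $\mathcal L^g\le M^{-2}$ for all $g\ne0$, and $\mathcal L^0>M^{-2}$ if $\vartheta$ is not near.
\item[(b)] For near $\vartheta$, w.h.p., for all $g$,
\[
|\hat I^g-I_n|+|\hat J^g-J_n|\le\frac CM,\qquad
\big|S^g-B_\vartheta-N^g-\mathbf 1_{\{g=0\}}J_nu\big|\le\frac{C(1+|u|)}M .
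\]
\item[(c)] $N^0$ is $\mathcal Y$-measurable, does not depend on $\vartheta$, and converges in law to $N(0,I)$. For near $\vartheta$, the mean of $(N^g)_{g\ne0}$ is $o_u(1)$. So is the bounded Lipschitz distance between their empirical law and $N(0,I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a grid.} Let $L$ be a large constant, fixed in Step 6. Let $\mathcal N$ be the product of a maximal $h^L\bar T^{-1/2}$-separated subset of $\Theta_0$ and a maximal $h^L$-separated subset of $\mathcal X$. In Steps 1--5, $\vartheta$ ranges over $\mathcal N$.

Put $\omega=1+\sqrt{\bar T}|\theta-\theta_n|$. Then $\omega\le1+|u|$ and $\omega\le C\sqrt{\bar T}$. Counting points in balls gives $\sum_{\mathcal N}\omega^{-m_1-m_2-1}\le Ch^{-C}$, a bound free of $\bar T$. Consequently,
\begin{equation}\label{union}
\text{if }\sup_\vartheta\|\zeta_\vartheta\|_q\le C_qM^{C_q}\delta\text{ for all }q,\quad\text{then }|\zeta_\vartheta|\le\delta^{1/2}\omega\text{ w.h.p.}
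\end{equation}
Indeed, the sum over $\mathcal N$ of the conditional failure probabilities has mean at most $C_qM^{C_q}\delta^{q/2}h^{-C}$, which tends to zero for large $q$. The hypothesis of \eqref{union} is preserved by taking a maximum over $g$.

\emph{Step 2: averages.} Let $e_k=O_*(1)$ be local, with $\E[e_k|\mathcal H_k]=\bar e(x^g_k)+O_*(\delta)$. Here $e_k$ and $\bar e$ may depend on a free parameter $z\in\Theta^2$, provided that their $z$-derivatives satisfy the same conditions. The function $\bar e$ has polynomial growth uniformly in $n$, and depends on the parameters only through $z$ and $\theta^g$. We claim that w.h.p.
\begin{equation}\label{avg}
\max_g\sup_z\Big|\frac1K\sum_ke_k-\nu_{\theta^g}(\bar e)\Big|\le M^{-3}.
\end{equation}
The average of $e_k-\bar e(x_k^g)$ has mean $O(M^C\delta)$. By Lemma~\ref{sums} and Sobolev's inequality in $z$, the supremum of its centred version has $L^q$ norm at most $C_qM^{C_q}\delta/\sqrt{\bar T}$. Applying \eqref{union} to $\sqrt{\bar T}$ times that supremum bounds it by $C\delta^{1/2}$ w.h.p.

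The remaining error is $\sup_z|K^{-1}\sum_k\bar e(x^g_k)-\nu_{\theta^g}(\bar e)|$. Its $L^q$ norm is at most $C_qM^{C_q}/\sqrt{\bar T}$, by Lemmas~\ref{diff}(i) and \ref{sums} and Sobolev's inequality. For $g\ne0$ it is independent of $\mathcal Y$, and for $g=0$ it does not depend on $\vartheta$. So Markov's inequality suffices, with no sum over $\mathcal N$. This proves \eqref{avg}.

\emph{Step 3: the quasi-likelihood ratio.} The summands of $\mathbb L_1$ satisfy the conditions of Step 2. With $F=(b(\cdot,\beta')-b(\cdot,\beta))^Tc(\cdot,\alpha)^{-1}$,
\[
\frac{\mathbb L_2(\beta'|\alpha)-\mathbb L_2(\beta|\alpha)}{\bar T}=\frac1{2\delta K}\sum_k\psi_{2,k}-\frac1{8K}\sum_{j=4}^{4K+3}(FcF^T)(Z_{j-1}).
\]
Step 2 covers the last sum. In the first sum insert Lemma~\ref{dec}. The terms $r_{2,k}+\lambda_{k+1}-\lambda_k$ contribute a mean $O(M^C\delta)$ and a fluctuation of $L^q$ norm at most $C_qM^{C_q}\delta/\sqrt{\bar T}$, like the first error in Step 2. The terms $\xi_{2,k}+2\delta f_2(x_k)$ involve only $(X^g,w^g)$. They contribute $\nu_{\theta^g}(f_2)$ up to an error like the second one in Step 2.

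The limiting contrasts are maximal at $\alpha'=\alpha^g$ and $\beta'=\beta^g$. Thus w.h.p.
\begin{equation}\label{Lexp}
|\mathcal L^g-\mathbb D(\theta,\theta^g)|\le CM^{-3}\qquad\text{for all }g .
\end{equation}
For $g\ne0$, $\mathbb D(\theta,\theta^g)=0$. By Lemma~\ref{diff}(iii), $\mathbb D(\cdot,\theta_n)\to\mathbb D(\cdot,\theta^\star)$ in $C^2(\Theta)$, and $\mathbb D(\cdot,\theta_n)$ vanishes with its gradient at $\theta_n$. So (A3) gives $\mathbb D(\theta,\theta_n)\ge|\theta-\theta_n|^2/C$ on $\Theta$. Hence \eqref{Lexp} implies (a) for a suitable $C_1$.

\emph{Step 4: the score.} In this step and the next, let $|\theta-\theta_n|\le2C_1/M$. Take for $A$ the matrices $A_i(\cdot,\alpha)$, and for $F$ the rows of $(\partial_\beta b)^Tc^{-1}$ at $\theta$. Collect the components into vectors $\psi_k^g$, $\xi_k^g$ and $B^g$. Then $S^g=K^{-1/2}\sum_k\psi^g_k$, and Lemmas~\ref{sums} and \ref{dec} give
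\[
S^g=K^{-1/2}\sum_k\xi^g_k+\Gamma^g+B^g(\theta_n,x_0)+R^g,\qquad\E R^g=0,\quad\|R^g\|_q\le C_qM^{C_q}\delta .
\]
Here $\Gamma^g=K^{-1}\sum_k(\sqrt Kf_1(x^g_k),\sqrt{\bar T}f_2(x^g_k))$, which vanishes when $\theta^g=\theta$. By \eqref{union}, $|R^g|\le\delta^{1/2}(1+|u|)$ w.h.p.

If the latent path had parameter and starting point $(\theta,x)$, the same decomposition would give $\E S^g=B^g(\theta,x)$. By Proposition~\ref{inv}, this vector is the same for all $g$. Call it $B_\vartheta$. Then \eqref{lip} yields
\[
|B^g(\theta_n,x_0)-B_\vartheta|\le CM^C\delta(1+|u|).
\]

For $g\ne0$ put $N^g=K^{-1/2}\sum_k\xi^g_k$. Define $N^0$ in the same way, but with the weights $A,F$ evaluated at $\theta_n$. By the Burkholder and Sobolev inequalities, the Lipschitz constant of $\theta\mapsto K^{-1/2}\sum_k\xi_k^0$ is $O_P(M^C)$. The change of weights therefore costs $O_P(M^C)|u|/\sqrt{\bar T}$, with a random factor independent of $\vartheta$.

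Let $J_n$ be $J$ with $\theta_n$ in place of $\theta^\star$. By the mean value formula, $\Gamma^0=\tilde Ju$, where $\tilde J$ is the average of a smooth matrix function of $(x_k^0,\theta,\theta_n)$. By Step 2, $|\tilde J-J_n|\le C/M$ w.h.p. This proves the second bound in (b).

Let $I_n$ be the $\nu_{\theta_n}$-mean of the conditional covariance of $\xi^0_k$, with weights at $\theta_n$. Reversing the signs of the Wiener increments and of the $\eta_j$ fixes $\xi_{1,k}$ and reverses $\xi_{2,k}$. So $I_n$ is block diagonal, and its second block is that of $J_n$. Let $V_1,V_2$ be the long and the short difference in $\Xi_k^\circ$, divided by $\delta$. Their covariances tend to $\frac83c+2\Lambda$ and $\frac23c+2\Lambda$, and their cross-covariance is $c$. Their non-Gaussian parts are independent, so for symmetric $A,A'$,
\[
\mathrm{Cov}(V_1^TAV_2,V_1^TA'V_2)=\tr\{A\,\mathrm{Var}(V_2)A'\,\mathrm{Var}(V_1)+AcA'c\}.
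\]
Hence $I_n\to I$. Apply Step 2 to the summands of $\hat I^g$ and $\hat J^g$. The resulting limits are Lipschitz in $(\theta,\theta^g)$ by Lemma~\ref{diff}(iii), and equal $I_n$ and $J_n$ at $(\theta_n,\theta_n)$. This gives the first bound in (b).

\emph{Step 5: normal limits.} We use the martingale central limit theorem \citep[Corollary 3.1]{HH80}: a martingale difference array has sums converging to $N(0,I)$ if its conditional covariances sum to $I+o_P(1)$ and its fourth moments sum to $o(1)$. By Step 2, this applies directly to $N^0$.

Now condition on $\mathcal Y$. For $g\ne0$, $\eta^g_j$ is a fixed vector times the sign $s^g_js^0_j$, and these signs are independent and uniform. So the $N^g$, $g\ne0$, are conditionally independent. Since $\Xi_k^\circ$ contains no product of two noise terms from the same block, the $\xi_k^g$ remain martingale differences given $\mathcal Y$.

Their conditional covariances $\E[(\xi^g_k)^{\otimes2}|\mathcal Y\vee\mathcal F_{t_{4k}}]$ are local variables covered by Step 2. Their average is therefore $I+o_u(1)$, uniformly in $g$. Moreover,
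\[
\E[|\xi^g_k|^4\mid\mathcal Y]\le C\sum_{j=4k}^{4k+3}(1+|\eta^g_j|^8).
\]
The right side does not depend on $\vartheta$. By Chebyshev's inequality and $M/K\to0$, its average over $k$ is bounded by a constant for all $g$, with probability tending to one.

Pass to subsequences along which these bounds and convergences hold almost surely, and apply the central limit theorem to arbitrary sequences $(\vartheta_n,g_n)$. It follows that the conditional law of $N^g$ tends to $N(0,I)$ in probability, uniformly in $\vartheta$ and $g\ne0$. The conditional means are zero and the conditional second moments are bounded. Conditional independence, Chebyshev's inequality and $M\to\infty$ now give (c).

\emph{Step 6: leaving the grid.} For any $\vartheta$, choose $\vartheta'\in\mathcal N$ within the mesh in both components. By Lemma~\ref{diff}(ii), the laws of $(X^g_{ih})_{g\ne0,\,1\le i\le n}$ under $\vartheta$ and $\vartheta'$ differ by at most $CMh^{L-1/2}$ in total variation. Couple the two simulations, independently of $\mathcal Y$ and with the same signs, so that these arrays agree outside an event of that probability.

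When the arrays agree, so do all the $Z^g$. Since $|Z^g_j|\le\sqrt d/h$, the quantities $S^g,\mathcal L^g,\hat I^g,\hat J^g$ and $u$ are Lipschitz in $\theta$ for fixed $Z^g$, with constant at most $\sqrt{\bar T}h^{-C}$. This $C$ does not depend on $L$. For $L$ large they thus differ by at most $h$ between $\vartheta$ and $\vartheta'$. Assign to $\vartheta$ the vectors $B_{\vartheta'}$ and $N^g$ of $\vartheta'$. Then \eqref{Lexp}, (b) and (c) carry over, and (a) follows from \eqref{Lexp} as before.
\end{proof}

\subsection{Limit theorems}

Put $H_n=H(I_n,J_n)$ and $\Sigma_n=\Pi J_n^{-1}I_nJ_n^{-1}\Pi^T$. Then $H_nI_nH_n^T$ is the identity matrix, and $H_nJ_nu=\Sigma_n^{-1/2}v_n$ for every $\theta\in\Theta_0$. The variable
\[
\mathcal R_n=|H_nN^0+\Sigma_n^{-1/2}v_n|^2
\]
is $\mathcal Y$-measurable and does not depend on $\vartheta$. We first show that
\begin{equation}\label{upper}
\hat\pi_n\le Q_r(\mathcal R_n)+o_P(1).
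\end{equation}

If $\vartheta$ is not near, Lemma~\ref{unif}(a) shows that w.h.p.\ $\mathcal Q^0$ is infinite and the other $\mathcal Q^g$ are finite. Then $\pi_\vartheta\le1/M$.

If $\vartheta$ is near, $B_\vartheta$ cancels in $D^g$. By Lemma~\ref{unif}(b) and (c), w.h.p.\ and uniformly in $g$,
\[
D^g=N^g+\mathbf 1_{\{g=0\}}J_nu+o_u(1)+O(|u|/M),\qquad H(\hat I^g,\hat J^g)=H_n+O(1/M).
\]
With $z=|J_nu|/\sqrt M$, this gives
\begin{align}
\sqrt{\mathcal Q^g}&=|H_nN^g|+O\big((|N^g|+z)/\sqrt M\big)+o_u(1),&&g\ne0,\label{Qg}\\
\sqrt{\mathcal Q^0}&=\sqrt{\mathcal R_n+z^2}+O(z/\sqrt M)+o_u(1),&&\text{unless }\mathcal Q^0=\infty .\label{Q0}
\end{align}
By the Cauchy--Schwarz inequality, for every $z\ge0$,
\[
\sqrt{\mathcal R_n+z^2}-Cz/\sqrt M\ge\sqrt{(1-C^2/M)\mathcal R_n}.
\]
So for $g\ne0$, the inequality $\mathcal Q^g\ge\mathcal Q^0$ implies
\[
|H_nN^g|+C|N^g|/\sqrt M\ge\sqrt{(1-C^2/M)\mathcal R_n}-o_u(1).
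\]
By Lemma~\ref{unif}(c) and continuity of $Q_r$, the proportion of $g\ne0$ for which the left side is at least $t$ equals $Q_r(t^2)+o_u(1)$, uniformly in $t\ge0$.

In both cases, then, $\pi_\vartheta\le Q_r(\mathcal R_n)+o_u(1)$. This means that $\phi_n(Q_r(\mathcal R_n)+\rho)\to1$ in probability for every $\rho>0$, which is \eqref{upper}.

\begin{proof}[Proof of Theorem~\ref{limit}]
Let $\theta$ be $\theta_n$ with its tested coordinates set to zero, and let $\vartheta=(\theta,x_0)$. Then $|u|=|v_n|$ is bounded and $|\theta-\theta_n|=O(\bar T^{-1/2})$. Since $\theta^\star$ is interior, $\theta\in\Theta_0$ for large $n$. This $\vartheta$ is near, $z\to0$, and $\mathcal Q^0<\infty$ w.h.p.\ by \eqref{Lexp}.

Equations \eqref{Qg} and \eqref{Q0} now give $\pi_\vartheta=Q_r(\mathcal R_n)+o_P(1)$. Hence, for $\rho>0$,
\[
\phi_n(Q_r(\mathcal R_n)-\rho)\le P\big(\pi_\vartheta\le Q_r(\mathcal R_n)-\rho\mid\mathcal Y\big)\to0
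\]
in probability. With \eqref{upper}, we get $\hat\pi_n=Q_r(\mathcal R_n)+o_P(1)$. By Lemma~\ref{unif}(c), $\mathcal R_n$ converges in law to $\chi^2_r$ with noncentrality $v^T\Sigma^{-1}v$. Since $Q_r^{-1}$ is continuous on $(0,1)$, $\mathcal T_n$ has the same limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{power}]
The sequence $N^0$ is tight, $\Sigma_n\to\Sigma$ and $|v_n|\to\infty$. So $\mathcal R_n\to\infty$ in probability. By \eqref{upper}, $\hat\pi_n\to0$ in probability, and therefore $\mathcal T_n\to\infty$ in probability.
\end{proof}

\end{document}
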